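# CausalLM does not converge linearly before depth n/d

Claude

*Autonomous unpublished manuscript*

## Abstract

A stack of linear self-attention layers can run gradient descent on its prompt. Ding et al. (2024) showed that this construction converges at a linear rate in depth under both the prefix mask (prefixLM) and the causal mask (causalLM), and traced the weakness of causalLM to its stationary point. We ask how many layers causalLM needs when the prompt is long enough for that point to be accurate, and every layer may choose its own step size. For $n$ examples of dimension $d$ and unknown scale, we find the optimum over all real step-size schedules. Below depth $n/d$, the best risk of $L$ layers is asymptotic to $c\sqrt{1/L-d/n}$ for an explicit constant $c$, and a constant step size attains it. Linear convergence begins only at depth $n/d$. On long prompts, risk $\varepsilon$ therefore costs causalLM about $c^2/\varepsilon^2$ layers, against $O(\log(1/\varepsilon))$ for prefixLM. Complex step sizes, which need one extra coordinate per token, remove this exponential gap.

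## 1 Introduction

In-context learning (ICL) is often explained as optimization inside the forward pass. In the construction of von Oswald et al. (2023a), each linear self-attention (LSA) layer takes one gradient step on the regression problem in the prompt. The depth of the model is then the running time of an algorithm.

The mask determines which algorithm this is. Ding et al. (2024) proved that prefixLM converges to least squares, whereas causalLM converges to the result of one pass of online gradient descent. They also proved that both converge at a linear rate. This suggests that the two masks should behave alike on a long noiseless prompt, where online gradient descent is very accurate.

However, the causal iteration matrix is triangular, so its eigenvalues say little about what a given number of layers achieves. Moreover, a trained model need not use the same step size in every layer, and varying the step size is a classical way to accelerate gradient descent (Young, 1953). This leads to our question: *what is the best that $L$ causal layers can do, over all step-size schedules?*

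Our contributions are the following.

- We first reduce the risk of causalLM exactly, for every $n$, $d$ and schedule, to a problem about polynomials in one variable.
- We then solve that problem over all real schedules, including negative and arbitrarily large steps. The optimal risk is asymptotic to $c\sqrt{1/L-d/n}$ below depth $n/d$ and is exponentially small above it. Below the threshold, schedules do not even improve the leading constant.
- Finally, we show that complex step sizes give causalLM the accelerated rate available to prefixLM. We also extend the lower bound to general covariances on long prompts, and solve one case with matrix preconditioners exactly at every depth.

## 2 Background

This section fixes the architecture and the task. Other related work is discussed in Appendix A.

### 2.1 LSA, prefixLM and causalLM

An LSA layer updates token $j$ by
$$z_j\leftarrow z_j+\mathbf{PV}\sum_i z_i\,(z_i^\top \mathbf K^\top \mathbf Q z_j).$$
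For an example token, the sum is over $i\le n$ in prefixLM and over $i\le j$ in causalLM. The query attends to all $n$ examples and not to itself.

Tokens have the form $z_j=(x_j,\delta_j)\in\mathbb R^{d+1}$, with $\delta_j^{(0)}=y_j$ and $\delta^{(0)}_{query}=0$. In the construction studied by Ding et al., $\mathbf K=\mathbf Q$ selects $x_j$ and $\mathbf{PV}$ acts only on the last coordinate. We give layer $l$ its own step size $\eta_l$, so that
$$\delta_j^{(l)}=\delta_j^{(l-1)}-\frac{\eta_l}{n}\sum_i\delta_i^{(l-1)}x_i^\top x_j .\tag{1}$$
The prediction is $-\delta^{(L)}_{query}=\hat w\,x_{query}$, where $\hat w$ is a row vector determined by the examples.

### 2.2 Linear regression with unknown scale

Let $\mu$ be a probability distribution with a density, supported in $[a,b]\subset(0,\infty)$, and put $\kappa=b/a$. Each prompt draws a scale $\lambda\sim\mu$ and has
$$x_i=\sqrt{d\lambda}\,v_i,\qquad y_i=wx_i .$$
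The $v_i$ are i.i.d. unit vectors with $\mathbb E\,v_iv_i^\top=I/d$. For example, they may be uniform on the sphere or on the normalized hypercube. The task satisfies $\mathbb E\,w^\top w=I/d$, and $w$, $\lambda$ and the $v_i$ are independent. General covariances are treated in Section 5.

The *risk* is $\mathbb E\|w-\hat w\|^2$. It is the mean of the squared query error divided by $\lambda$, and it equals $1$ for the zero predictor. Throughout, we write
$$\alpha=n/d .$$

## 3 Multi-layer in-context learners with a schedule

A schedule acts only through its residual polynomial
$$p(z)=\prod_{l=1}^L(1-\eta_lz)=\sum_k p_kz^k .$$
Real schedules give exactly the polynomials of degree at most $L$ that have $p(0)=1$ and are *real-rooted*, meaning that they have no nonreal zeros.

### 3.1 PrefixLM ICL

With $X=(x_1,\dots,x_n)$, prefixLM runs gradient descent, so
$$w-\hat w=w\,p(XX^\top/n).\tag{2}$$
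Restricting to real steps costs nothing here. Replacing a conjugate pair $\eta,\bar\eta$ by two copies of $\operatorname{Re}\eta$ does not increase $|p|$ anywhere on the real line.

### 3.2 CausalLM ICL

Let $\mathbf T$ be the upper triangular part of $X^\top X$, diagonal included. Unrolling (1) gives $\delta^{(L)}=y\,p(\mathbf T/n)$ and $\hat w=-\sum_{k\ge1}p_kn^{-k}\,y\mathbf T^{k-1}X^\top$. Hence
$$w-\hat w=w\sum_kp_kn^{-k}H_k,\qquad H_k=\sum_{i_1\le\dots\le i_k}x_{i_1}x_{i_1}^\top\cdots x_{i_k}x_{i_k}^\top,\tag{3}$$
with $H_0=I$. For an integer $m\ge0$, define the linear transform
$$F_m[p](t)=\sum_k\frac{m(m+1)\cdots(m+k-1)}{k!}\,p_kt^k .$$
The multiplier of $p_kt^k$ is the coefficient of $s^k$ in $(1-s)^{-m}$.

**Proposition 1.** *For every real polynomial $p$ with $p(0)=1$, the estimator (3) has risk*
$$\mathbb E\big[F_M[p](\lambda/\alpha)^2\big],$$
*where $M\sim\mathrm{Binomial}(n,1/d)$ is independent of $\lambda$.*

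The proof is in Appendix B.1. Since $F_0[p]=1$, the risk is always at least $(1-1/d)^n$. This is the risk of the stationary point found by Ding et al., whose error is $w\prod_i(I-v_iv_i^\top)$. It is at most $e^{-\alpha}$, so on a long prompt the stationary point is very accurate.

## 4 Optimal convergence of the multi-layer in-context learners

We now determine how fast the risk can decrease with depth. Complete proofs for this section are in Appendix B.

### 4.1 Convergence of prefixLM

The baseline is Chebyshev acceleration. For $0<\gamma\le1/2$, let
$$\kappa_\gamma=\kappa\,\frac{1+\gamma}{1-\gamma},\qquad \chi_\gamma=\frac{\sqrt{\kappa_\gamma}-1}{\sqrt{\kappa_\gamma}+1}.$$

**Proposition 2.** *If $L\le\gamma\alpha/8$, there is a real schedule for which prefixLM has risk at most*
$$4\chi_\gamma^{2L}+2(9\kappa)^{2L}e^{-\gamma^2\alpha/8}.\tag{4}$$

Surplus layers can be given step size zero. So at every depth, the optimal risk of prefixLM is $O(e^{-c\min(L,\alpha)})$ with $c=c(\kappa)>0$.

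### 4.2 Convergence of causalLM

Let $R^*(L)$ be the infimum of the causalLM risk over $(\eta_1,\dots,\eta_L)\in\mathbb R^L$. Define
$$c_\mu=\min_{\theta>0}\int\frac{e^{\theta\lambda}}{2\pi\sqrt{\theta\lambda}}\,d\mu(\lambda),$$
and let $\theta_\mu$ be a minimizer. The next proposition is our main result.

**Proposition 3.** *Fix $\mu$ and $0<\gamma<1$.*

*(a) If $L\le(1-\gamma)\,n/d$, then*
$$R^*(L)=\big(c_\mu+o(1)\big)\sqrt{\frac1L-\frac dn}\qquad\text{as }L\to\infty,$$
*uniformly in $n$, $d$ and the law of the $v_i$. The constant schedule $\eta_l=\theta_\mu/(1-Ld/n)$ has the same asymptotic risk.*

*(b) If $L\ge(1+\gamma)\,n/d$, then*
$$0\le R^*(L)-\Big(1-\frac1d\Big)^n\le\frac{4\kappa}{\gamma}\exp\Big(-\frac{\gamma^2L}{12\kappa}\Big),$$
*and a constant schedule achieves the upper bound.*

*Proof sketch.* Stationary phase evaluates $F_m[p]$ when the steps are moderate and not too unequal. In that region, equal steps are asymptotically best. The difficulty is to exclude all other schedules, for which we have no asymptotic formula.

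To do so, consider the squared value plus the squared derivative of $F_m[p]$ at one point, as a function of the schedule. When $L\le m$, real-rootedness forces every critical point of this function to be a constant schedule. Any schedule with a small value is therefore connected, through schedules with small values, to a constant one. The value is large on the boundary of the stationary-phase region, so the connecting path stays inside it. ∎

Three remarks clarify the scope of part (a).

- We always have $c_\mu\ge\sqrt{2e}/(2\pi)>0.37$. Narrowing the range of scales does not remove the obstruction.
- The lower bound covers heavy-ball updates, which add $\beta_l(\delta^{(l-1)}-\delta^{(l-2)})$ to (1) for $l\ge2$, provided $\eta_l>0$ and $\beta_l\ge0$. By its three-term recurrence, $p$ is then a multiple of the characteristic polynomial of a symmetric tridiagonal matrix, so it is real-rooted.
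- Independent centered label noise adds a nonnegative term to the risk, so the lower bound also holds with noise.

### 4.3 CausalLM with complex step sizes

Give each token one more coordinate, initially zero, and read its last two coordinates as the real and imaginary parts of $\delta_j$. Let $\mathbf{PV}$ act on them by
$$-\frac1n\begin{pmatrix}\operatorname{Re}\eta_l&-\operatorname{Im}\eta_l\\ \operatorname{Im}\eta_l&\operatorname{Re}\eta_l\end{pmatrix}.$$
This is a single-head LSA layer of width $d+2$ with real weights, and it performs (1) with $\eta_l\in\mathbb C$. Every real polynomial of degree at most $L$ with $p(0)=1$ is now available.

**Proposition 4.** *If $L\le\gamma\alpha/8$ with $0<\gamma\le1/2$, there is a complex schedule for which causalLM has a real output and risk at most (4).*

The schedule is explicit. Multiply the $k$-th coefficient of the Chebyshev residual polynomial by $k!$, and factor the result. Together, Propositions 2–4 give the depth needed for a prescribed accuracy.

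**Corollary 5.** *Let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(n/d)$. The least depth at which causalLM with real steps reaches risk $\varepsilon$ is*
$$\big(1+o(1)\big)\Big(\frac{\varepsilon^2}{c_\mu^2}+\frac dn\Big)^{-1}.$$
*For prefixLM with real steps, and for causalLM with complex steps, $O(\sqrt\kappa\log(1/\varepsilon))$ layers suffice.*

## 5 General covariances and preconditioners

This section considers long prompts, with $n\to\infty$ at fixed $d$ and $L$. Proofs are in Appendix C.

### 5.1 Unknown covariance

The unknown scale in Section 2.2 could be removed by normalizing the inputs. The slow rate, however, also holds for anisotropic inputs.

**Proposition 6.** *Suppose that each prompt draws an input distribution, with second-moment matrix $\Sigma$, and then draws its inputs i.i.d. from it. Assume that $\|x_1\|$ has finite moments of all orders, and that $w$ is independent with $\mathbb E\,w^\top w=I/d$. Let $\mu$ be the law of a uniformly chosen eigenvalue of $\Sigma$, and assume that it has a density supported in $[a,b]$. Then*
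$$\lim_{n\to\infty}R^*(L)=\frac{c_\mu+o(1)}{\sqrt L}\qquad\text{as }L\to\infty.$$

### 5.2 An exactly solvable case with preconditioners

Following Ahn et al. (2023), replace $\eta_l\,x_i^\top x_j$ in (1) by $x_i^\top A_lx_j$, where $A_l\in\mathbb R^{d\times d}$. For one distribution of scales we can optimize over all symmetric $A_l$, commuting or not.

**Proposition 7.** *In the model of Section 2.2, let $\lambda$ instead be exponential with mean one, and consider the limiting causalLM risk as $n\to\infty$. For every $L$, its minimum over symmetric $A_1,\dots,A_L$ is*
$$\binom{2L}{L}4^{-L},$$
*attained at $A_l=I/2$. If $d$ is even, nonsymmetric $A_l$ achieve $1/(L+1)$.*

The table evaluates these two formulas. Already at depth two, a skew-symmetric part in $\mathbf K^\top\mathbf Q$ strictly lowers the risk.

| Depth $L$ | 1 | 2 | 4 | 16 | 64 |
|---|---|---|---|---|---|
| Best symmetric | 0.500 | 0.375 | 0.273 | 0.140 | 0.070 |
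| Nonsymmetric | 0.500 | 0.333 | 0.200 | 0.059 | 0.015 |

## 6 Conclusion

In the gradient-descent construction, the causal mask has a cost in depth that is separate from the quality of its stationary point. Below depth $n/d$, no real schedule asymptotically improves on the risk $c_\mu\sqrt{1/L-d/n}$ of a constant step. The obstruction is that the residual polynomial has real zeros, and one extra coordinate removes it.

Our lower bounds concern this construction, with the same normalization at every position. They do not cover models that update the inputs $x_j$, normalize by position, or use softmax. We leave open the precise risk in the window $L=(1+o(1))\,n/d$, and whether Proposition 3 extends to symmetric preconditioners.

# Appendices

## A Related work

The closest work is Ding et al. (2024), who analyze (1) with one shared step size as $L\to\infty$ on a fixed prompt. Their stationary point is one sweep of the Kaczmarz method, whose randomized rate is due to Strohmer and Vershynin (2009). Von Oswald et al. (2023b) remark that stacking causal gradient layers should be slower than gradient descent. They give a different causal construction that reaches ridge regression by transforming a copy of each input. Proposition 3 quantifies the slowdown and proves it for every schedule. Proposition 4 repairs the rate with a single extra scalar, although it does not compute least squares.

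Without a causal mask, depth has been studied through the polynomial in (2) and its preconditioned versions (Ahn et al., 2023; Bordelon et al., 2025; Peng et al., 2026). The power laws in depth found there for linear attention come from power-law spectra. Ours holds for arbitrarily well-conditioned inputs. Chen et al. (2026) prove that reusing earlier updates lowers the risk of looped LSA, also with full attention among the examples. We know of no earlier determination of the optimal multi-layer risk over schedules under the causal mask.

Several of our tools are classical. The link between powers of $I-V$, for the Volterra operator $V$, and Laguerre polynomials is well known (Montes-Rodríguez et al., 2005). For a *constant* step and $n=\infty$, the order $L^{-1/2}$ follows from this link and Fejér's asymptotic formula (Szegő, 1975, §8.22). The monotone function in Lemma 3 is Sonin's (Szegő, 1975, Chapter 7). Varying two coordinates of a symmetric multi-affine function, as in Lemma 1, is a device used by Hoeffding (1956). Shugart and Altschuler (2025) use complex step sizes in a different setting, bilinear min-max problems.

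## B Proofs

### B.1 Proof of Proposition 1

Fix $\lambda$ and let $\Pi_i=v_iv_i^\top$. Then $n^{-k}H_k=(\lambda/\alpha)^kW_k$, where, for $|s|<1$,
$$W(s):=\sum_kW_ks^k=\prod_{i=1}^n(I-s\Pi_i)^{-1}=\prod_{i=1}^n\Big(I-\Pi_i+\frac{\Pi_i}{1-s}\Big).$$
In $W(s)W(s')^\top$, the two innermost factors multiply to $I-\Pi_n+\Pi_n/((1-s)(1-s'))$. The expectation of this matrix is a multiple of $I$. Integrating out $v_n,\dots,v_1$ in turn gives
$$\frac1d\,\mathbb E\operatorname{tr}W(s)W(s')^\top=\Big(1-\frac1d+\frac{1}{d(1-s)(1-s')}\Big)^n=\mathbb E\big[(1-s)^{-M}(1-s')^{-M}\big].$$
By (3), the risk given $\lambda$ is
$$\sum_{k,k'}p_kp_{k'}(\lambda/\alpha)^{k+k'}\,\frac1d\,\mathbb E\operatorname{tr}W_kW_{k'}^\top.$$
Comparing coefficients of $s^ks'^{k'}$ shows that this equals $\mathbb E_M\,F_M[p](\lambda/\alpha)^2$. ∎

### B.2 The one-variable extremal problem

Fix $\rho_0<1$. In this subsection $L\ge2$, and $m$ is an integer with $\rho:=L/m\le\rho_0$. Limits are taken as $L\to\infty$, uniformly in $m$.

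For $u\in\mathbb R^L$, put $p_u(z)=\prod_l(1-u_lz)$ and
$$G(u)=F_m[p_u](1),\qquad D(u)=F_m[p_u]'(1),\qquad\Phi(u)=G(u)^2+D(u)^2 .$$
If $f=F_m[p_u]$, then $G(\lambda u)=f(\lambda)$ and $D(\lambda u)=\lambda f'(\lambda)$. We call $u$ *constant* if all its coordinates are equal.

Checking on monomials gives
$$F_m[q](t)=\frac1{(m-1)!}\,\frac{d^{m-1}}{dt^{m-1}}\big(t^{m-1}q(t)\big).\tag{5}$$
By Rolle's theorem, $F_m$ therefore preserves real-rootedness.

**Lemma 1.** *We have $\Phi(u)\to\infty$ as $\|u\|\to\infty$, and every critical point of $\Phi$ is constant.*

*Proof.* Consider the linear map $\Lambda(q)=(F_m[q](1),F_m[q]'(1))\in\mathbb R^2$. We claim that $\Lambda(q)\ne0$ for every nonzero real-rooted $q$ of degree at most $L$.

If $h$ is nonconstant and real-rooted, then $(h'/h)'<0$ away from the zeros of $h$. So every multiple zero of $h'$ is a zero of $h$, with multiplicity one higher. Apply this $m-1$ times in (5). If $\Lambda(q)=0$, then $t^{m-1}q(t)$ vanishes at $1$ to order at least $m+1>L$, which is impossible. This proves the claim.

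By Hurwitz's theorem, the real-rooted polynomials of degree at most $L$ with unit coefficient norm form a compact set. Hence $\|\Lambda(p_u)\|\ge c\|p_u\|$ for some $c=c(L,m)>0$. The coefficients of $p_u$ satisfy $p_1^2-2p_2=\|u\|^2$, so $\Phi=\|\Lambda(p_u)\|^2\to\infty$.

Now suppose that $u$ is not constant, say $u_1\ne u_2$. Let $q=\prod_{l\ge3}(1-u_lz)$. Then
$$\partial_{u_1}p_u=-z(1-u_2z)\,q,\qquad\partial_{u_2}p_u=-z(1-u_1z)\,q .$$
Every nontrivial real combination of these is nonzero, real-rooted and of degree at most $L$. By the claim, their images under $\Lambda$ are linearly independent. The Jacobian $J$ of $u\mapsto\Lambda(p_u)$ thus has rank two. Since $\Lambda(p_u)\ne0$, we get $\nabla\Phi=2J^\top\Lambda(p_u)\ne0$. ∎

When $\sum_lu_l>0$, define
$$\tau=\frac mL\sum_lu_l,\qquad\nu=m\,\frac{\sum_lu_l^2}{\sum_lu_l}.$$
Both are homogeneous of degree one in $u$. By Cauchy–Schwarz, $\tau\le\nu$, with equality for constant $u$. For $C>1$, define the open set
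$$\Omega_C=\Big\{u:\ \sum_lu_l>0,\ \ \tau>1/C,\ \ \nu<C\Big\}.$$

**Lemma 2.** *For fixed $C$, uniformly over $u$ in the closure of $\Omega_C$,*
$$\sqrt L\,\Big(G^2+\frac{D^2}{\tau L}\Big)\ge(1+\nu-\tau)\,\frac{e^{(1-\rho)\tau}}{\pi\sqrt\tau}-o(1),\tag{6}$$
$$\sqrt L\int G(\lambda u)^2\,d\mu(\lambda)\ge\int\frac{e^{(1-\rho)\tau\lambda}}{2\pi\sqrt{\tau\lambda}}\,d\mu(\lambda)-o(1).\tag{7}$$
*For constant $u$, both are equalities up to $o(1)$.*

*Proof. Step 1: an oscillatory integral.* The value $G$ is the constant Laurent coefficient of $(1-s)^{-m}p_u(1/s)$. The value $D$ is obtained in the same way after multiplying by $ms/(1-s)$. Put
$$N=\sqrt{\tau L},\qquad r=N/m,\qquad g_l=u_l/r .$$
Then $N\to\infty$, $r\to0$, and
$$\sum_lg_l=N,\qquad\sum_lg_l^2=\nu,\qquad mr^2=\rho\tau .$$
Substituting $s=r\zeta$ gives $(1-s)^{-m}p_u(1/s)=e^{N(\zeta-1/\zeta)}\Psi_u(\zeta)$, where
$$\Psi_u(\zeta)=\big[(1-r\zeta)e^{r\zeta}\big]^{-m}\prod_l(1-g_l/\zeta)\,e^{g_l/\zeta}.$$
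We use two elementary bounds. For all complex $z$, $|(1-z)e^z|\le e^{|z|^2/2}$. For $|z|\le1/2$, $|z+\log(1-z)|\le|z|^2$. They give $|\Psi_u|\le e^{6C}$ on $1/2\le|\zeta|\le2$ for large $L$. By Cauchy's estimates, each derivative of $\Psi_u$ is uniformly bounded on the unit circle.

The stationary phase formula (Hörmander, 1983, Theorem 7.7.5) gives, for smooth $\psi$,
$$\frac1{2\pi}\int_0^{2\pi}e^{2iN\sin\vartheta}\psi(e^{i\vartheta})\,d\vartheta=\frac{e^{i(2N-\pi/4)}\psi(i)+e^{-i(2N-\pi/4)}\psi(-i)}{2\sqrt{\pi N}}+O(N^{-3/2}).$$
The implied constant depends only on bounds for finitely many derivatives of $\psi$. Apply this to $\Psi_u$ and to $\zeta\Psi_u/(1-r\zeta)$, both of which take conjugate values at $\pm i$. We obtain
$$G=\operatorname{Re}Z+o(L^{-1/4}),\qquad \frac DN=-\operatorname{Im}Z+o(L^{-1/4}),\qquad Z(u)=\frac{e^{i(2N-\pi/4)}\Psi_u(i)}{\sqrt{\pi N}}.\tag{8}$$
Note that $Z=O(L^{-1/4})$.

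*Step 2: the amplitude.* We have
$$|\Psi_u(i)|^2=(1+r^2)^{-m}\prod_l(1+g_l^2),\qquad (1+r^2)^{-m}=e^{-\rho\tau+o(1)}.$$
Let $g=N/L$ be the mean of the $g_l$, and use the identity
$$1+g_l^2=\frac{(1+gg_l)^2}{1+g^2}\cdot\Big(1+\frac{(g_l-g)^2}{(1+gg_l)^2}\Big).$$
Here $\sum_lgg_l=Lg^2=\tau$ and $\sum_l(gg_l)^2\le C^2/L$. So the first factors multiply to $e^{\tau+o(1)}$. Since $\sum_l(g_l-g)^2=\nu-\tau$, the second factors multiply to at least $1+\nu-\tau-o(1)$. For constant $u$ they multiply to exactly $1$. Thus
$$\sqrt L\,|Z|^2\ge(1+\nu-\tau)\,\frac{e^{(1-\rho)\tau}}{\pi\sqrt\tau}-o(1),\tag{9}$$
with equality up to $o(1)$ for constant $u$. With (8), this proves (6).

*Step 3: averaging.* For $\lambda\in[a,b]$, the point $\lambda u$ lies in $\Omega_{C'}$ for some $C'=C'(C,a,b)$. By (8),
$$G(\lambda u)^2=\tfrac12|Z(\lambda u)|^2+\tfrac12\operatorname{Re}\big(Z(\lambda u)^2\big)+o(L^{-1/2}).$$
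Replacing $u$ by $\lambda u$ multiplies $N$, $r$ and every $g_l$ by $\xi=\sqrt\lambda$. By the two bounds of Step 1, $\Psi_{\lambda u}(i)$ extends to an analytic function of $\xi$ that is uniformly bounded on any fixed disc, once $L$ is large.

The functions $\lambda\mapsto\Psi_{\lambda u}(i)^2/\sqrt\lambda$ therefore lie in a fixed compact subset of the continuous functions on $[a,b]$. Since $\mu$ has a density, the Riemann–Lebesgue lemma holds uniformly over this set, and
$$\int Z(\lambda u)^2d\mu=\frac{-i}{\pi N}\int e^{4iN\sqrt\lambda}\,\frac{\Psi_{\lambda u}(i)^2}{\sqrt\lambda}\,d\mu=o(L^{-1/2}).$$
Applying (9) at $\lambda u$ and using $\nu\ge\tau$ gives (7). ∎

**Lemma 3.** *For every $B>0$ there is $C=C(B,\rho_0)$ such that, for all large $L$, the inequality $\Phi(u)<B/\sqrt L$ implies $u\in\Omega_C$.*

*Proof. Step 1: the boundary.* On $\partial\Omega_C$, either $\tau=1/C$ or $\nu=C$. In the second case, split according to whether $\tau\le C/2$. The main term on the right of (6) is then at least
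$$\frac1\pi\min\Big\{\sqrt{C/2},\ \frac{e^{(1-\rho_0)C/2}}{\sqrt C}\Big\}.$$
Choose $C>\max\{2,1/(1-\rho_0)\}$ so that this exceeds $4B$. For large $L$ we have $\tau L\ge1$, and so
$$\Phi\ge G^2+\frac{D^2}{\tau L}\ge\frac{3B}{\sqrt L}\qquad\text{on }\partial\Omega_C.\tag{10}$$

*Step 2: constant schedules.* We show that $\Phi\ge B/\sqrt L$ at every constant $u=(t,\dots,t)$ outside $\Omega_C$. Here
$$G=f(t):={}_2F_1(-L,m;1;t),\qquad D=tf'(t),$$
and $\tau=\nu=mt$ when $t>0$.

By (5), all zeros $t_i$ of $f$ lie in $[0,1]$. Also $f(0)=1$ and $|f(1)|=\binom{m-1}{L}\ge1$. Hence $|f|\ge1$ outside $(0,1)$. Next, $f(t)=\prod_i(1-t/t_i)$ with $\sum_i1/t_i=Lm$. So $f(t)\ge1-Lmt\ge1/2$ for $0\le t\le t_0:=1/(2Lm)$.

It remains to treat $t\in[t_0,1]$. On this interval, consider
$$S(t)=f^2+\frac{t(1-t)}{Lm}f'^2=G^2+(1-t)\frac{D^2}{\tau L}\le2\Phi .$$
The hypergeometric equation $t(1-t)f''+\big(1-(m-L+1)t\big)f'+Lmf=0$ gives
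$$S'(t)=\frac{2(m-L)t-1}{Lm}\,f'(t)^2 .$$
Thus $S$ decreases until $mt=1/(2(1-\rho))$ and increases afterwards. This value of $mt$ lies in $(1/C,C)$.

At $mt=1/C$ and at $mt=C$ we have $t\to0$, so (10) gives $S\ge2B/\sqrt L$. By monotonicity, the same bound holds for all $t\in[t_0,1]$ with $mt\notin(1/C,C)$. This proves the assertion of Step 2.

*Step 3: all schedules.* Let $U$ be a connected component of the open set $\{\Phi<B/\sqrt L\}$. By Lemma 1 it is bounded, and $\Phi=B/\sqrt L$ on its boundary. So $\Phi$ has a local minimum in $U$. This point is constant by Lemma 1, and it lies in $\Omega_C$ by Step 2. By (10), the connected set $U$ does not meet $\partial\Omega_C$. Hence $U\subset\Omega_C$. ∎

The next lemma converts a lower bound on $\Phi$ into a lower bound on the mean square of $G$.

**Lemma 4.** *Let $f$ be a real-rooted polynomial with $f(\lambda)^2+\lambda^2f'(\lambda)^2\ge\varepsilon^2>0$ on $[a,b]$. For $0<h\le1/2$, the set $\{\lambda\in[a,b]:|f(\lambda)|\le h\varepsilon\}$ has Lebesgue measure at most $10hb$.*

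*Proof.* We may assume that $f$ is nonconstant. Cut $[a,b]$ at the zeros of $f'$, so that $f$ is monotone on each piece. Wherever $|f|\le\varepsilon/2$, we have $|f'|\ge\sqrt3\,\varepsilon/(2b)$. The first and last pieces therefore contribute at most $3hb$ each.

On any other piece $I$, we have $|f|\ge\varepsilon$ at both ends. It contributes nothing unless $f(I)\supset[-\varepsilon,\varepsilon]$. In that case, assume without loss of generality that $f$ increases on $I$, and put $\sigma=f'\circ f^{-1}$.

The derivative $\sigma'=(f''/f')\circ f^{-1}$ is decreasing, because $f'$ is real-rooted and has no zero inside $I$. So $\sigma$ is concave and nonnegative on $[-\varepsilon,\varepsilon]$. It follows that $\sigma\le2\sigma(0)$ there, and that $\sigma\ge\sigma(0)/2$ on $[-\varepsilon/2,\varepsilon/2]$. Therefore
$$\int_{-h\varepsilon}^{h\varepsilon}\frac{dy}{\sigma(y)}\le\frac{4h\varepsilon}{\sigma(0)}\le4h\int_{-\varepsilon}^{\varepsilon}\frac{dy}{\sigma(y)}\le4h|I| .$$
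The left side is the contribution of $I$. Summing over the pieces gives at most $6hb+4hb$. ∎

**Lemma 5.** *We have*
$$\inf_{u\in\mathbb R^L}\int G(\lambda u)^2d\mu(\lambda)\ge\big(c_\mu-o(1)\big)\sqrt{\frac1L-\frac1m}.$$

*Proof.* Since $\mu$ has a density, we can choose $h\le1/2$ so that every set of Lebesgue measure at most $10hb$ has $\mu$-measure at most $1/2$. Put $B=2c_\mu/h^2$, and fix $u$.

Suppose first that $\Phi(\lambda u)\ge B/\sqrt L$ for all $\lambda\in[a,b]$. Lemma 4, applied to $F_m[p_u]$, shows that the integral is at least $h^2B/(2\sqrt L)=c_\mu/\sqrt L$.

Otherwise, Lemma 3 gives $\lambda_0u\in\Omega_C$ for some $\lambda_0\in[a,b]$. By homogeneity, $u\in\Omega_{C'}$ for a fixed $C'$, so (7) applies. With $\theta=(1-\rho)\tau$, its main term is
$$\sqrt{1-\rho}\int\frac{e^{\theta\lambda}}{2\pi\sqrt{\theta\lambda}}\,d\mu\ge c_\mu\sqrt{1-\rho}.$$
The claim follows in both cases. ∎

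### B.3 Proof of Proposition 3

We first record a bound for constant schedules that holds for all $m\ge1$. Let $f_m(t)=F_m[(1-z)^L](t)$ with $0<t<1$. Since $\sum_{m\ge1}\binom{m+k-1}{k}z^{m-1}=(1-z)^{-k-1}$,
$$\sum_{m\ge1}f_m(t)z^{m-1}=\frac1{1-z}\Big(\frac{1-t-z}{1-z}\Big)^L .$$
On the circle $|z|^2=1-t$, we have $|1-t-z|^2=(1-t)|1-z|^2$. Parseval's identity on this circle gives $\sum_{m\ge1}f_m(t)^2(1-t)^{m-1}=(1-t)^L/t$. In particular,
$$f_m(t)^2\le t^{-1}(1-t)^{L-m}\qquad(m\ge1).\tag{11}$$
By Proposition 1, the constant step $\eta$ has risk $\mathbb E f_M(t)^2$ with $t=\lambda\eta/\alpha$.

*Part (a), lower bound.* Let $\mathcal E$ be the event $|M-\alpha|\le\alpha^{2/3}$. We have $\alpha\ge L\to\infty$, and the Chernoff bound gives $\Pr(\mathcal E^c)\le2e^{-\alpha^{1/3}/3}$. On $\mathcal E$, for large $L$,
$$\frac LM\le\rho_0:=1-\frac\gamma2,\qquad 1-\frac LM=(1+o(1))\Big(1-\frac L\alpha\Big).$$
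For any real schedule, put $u_l=\eta_l/\alpha$. The term $M=m$ in Proposition 1 is $\int G(\lambda u)^2d\mu$. Applying Lemma 5 on $\mathcal E$ and discarding $\mathcal E^c$ proves the lower bound.

*Part (a), upper bound.* Take the constant step $\eta=\theta_\mu/(1-L/\alpha)$, which lies in $[\theta_\mu,\theta_\mu/\gamma]$. On $\mathcal E$, the parameter $\tau=M\eta/\alpha$ stays in a fixed compact subset of $(0,\infty)$, and $(1-L/M)\tau=\theta_\mu+o(1)$. By the equality case of (7), the event $\mathcal E$ contributes $(c_\mu+o(1))\sqrt{1/L-1/\alpha}$.

For the complement, note that $t=\lambda\eta/\alpha$ is of order $1/\alpha$. By (11), $f_M(t)^2\le t^{-1}(1-t)^{-M}$, and this also holds for $M=0$. Moreover,
$$\mathbb E_M(1-t)^{-2M}\le\exp\big(\alpha((1-t)^{-2}-1)\big)=O(1).$$
By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(\alpha e^{-\alpha^{1/3}/6})=o(L^{-1/2})$.

*Part (b).* The event $M=0$ contributes exactly $(1-1/d)^n$ for every schedule, which gives the lower bound.

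For the upper bound, take $\eta=\gamma\alpha/(4b)$, so that $\gamma/(4\kappa)\le t\le\gamma/4$. By (11), given $\lambda$, the event $M\ge1$ contributes at most
$$t^{-1}(1-t)^L\,\mathbb E_M(1-t)^{-M}\le t^{-1}\exp\Big(-tL+\frac{\alpha t}{1-t}\Big).$$
Since $(1+\gamma)(1-\gamma/4)\ge1+\gamma/2$, we have $\alpha/(1-t)\le L/(1+\gamma/2)\le(1-\gamma/3)L$. The exponent is thus at most $-t\gamma L/3\le-\gamma^2L/(12\kappa)$. ∎

### B.4 Proof of Propositions 2 and 4

Let $f=\sum_kf_kz^k$ be the degree-$L$ Chebyshev polynomial of the interval $[(1-\gamma)a,(1+\gamma)b]$, scaled so that $f(0)=1$. Its zeros lie in this interval. It satisfies $|f|\le2\chi_\gamma^L$ on the interval and $|f|\le1$ on $[0,(1+\gamma)b]$.

In both models we bound the risk by $\mathbb Ef(\lambda Y)^2$, where $Y\ge0$ is independent of $\lambda$ and satisfies
$$\mathbb E\,e^{\theta\alpha Y}\le\exp\frac{\alpha\theta}{1-\theta}\qquad\text{for all }\theta<1.\tag{12}$$

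*PrefixLM.* Take $p=f$. By (2), the risk equals $\mathbb Ef(\lambda Y)^2$, where $Y$ is a uniformly chosen eigenvalue of $\alpha^{-1}\sum_i\Pi_i$. Following Ahlswede and Winter (2002), apply the Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ for symmetric matrices, once for each $i$. Since $\mathbb Ee^{\theta\Pi_i}=(1+(e^\theta-1)/d)I$, this gives
$$\mathbb Ee^{\theta\alpha Y}\le\big(1+(e^\theta-1)/d\big)^n.$$
Then (12) follows from $e^\theta\le1/(1-\theta)$.

*CausalLM.* Take $p_k=k!\,f_k$, and factor $p$ over $\mathbb C$ to obtain the schedule. Let $\Gamma_m$ be a sum of $m$ independent standard exponential variables. Its $k$-th moment is $m(m+1)\cdots(m+k-1)$, so $F_m[p](t)=\mathbb Ef(t\Gamma_m)$.

By Proposition 1 and Jensen's inequality, the risk is at most $\mathbb Ef(\lambda Y)^2$ with $Y=\Gamma_M/\alpha$. Here
$$\mathbb Ee^{\theta\alpha Y}=\mathbb E(1-\theta)^{-M}=\Big(1+\frac{\theta}{d(1-\theta)}\Big)^n,$$
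which gives (12).

*The common estimate.* The event $|Y-1|\le\gamma$ contributes at most $4\chi_\gamma^{2L}$.

On $Y<1-\gamma$, we have $|f(\lambda Y)|\le1$. Markov's inequality and (12) at $\theta=-\gamma/2$ bound the probability of this event by $e^{-\gamma^2\alpha/4}$.

On $Y>1+\gamma$, each factor $1-\lambda Y/z_i$ of $f(\lambda Y)$, where $z_i$ is a zero of $f$, has modulus at most $2\kappa Y\le2\kappa e^Y$. Take $\theta=\gamma/4$, so that $\theta\alpha\ge2L$. Then
$$f(\lambda Y)^2\le(2\kappa)^{2L}e^{2L(1+\gamma)}e^{\theta\alpha(Y-1-\gamma)}\le(9\kappa)^{2L}e^{\theta\alpha(Y-1-\gamma)} .$$
By (12), the expectation of the right side is at most $(9\kappa)^{2L}e^{-\gamma^2\alpha/8}$. Adding the three contributions gives (4). ∎

### B.5 Proof of Corollary 5

Put $L_0=(\varepsilon^2/c_\mu^2+1/\alpha)^{-1}$. Then $L_0\le\alpha$ and $L_0\to\infty$. The function $R^*$ is nonincreasing in $L$, because a step may be zero. Fix $0<\gamma<1/2$.

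At $L=\lfloor(1-\gamma)L_0\rfloor$, we have $c_\mu^2(1/L-1/\alpha)\ge\varepsilon^2/(1-\gamma)$. So Proposition 3(a) eventually gives $R^*(L)>\varepsilon$.

For the other direction, suppose first that $L_0\le(1-2\gamma)\alpha$. Then $L=\lceil(1+\gamma)L_0\rceil$ is eventually at most $(1-\gamma)\alpha$, and $c_\mu^2(1/L-1/\alpha)\le\varepsilon^2/(1+\gamma)$. So Proposition 3(a) gives $R^*(L)<\varepsilon$.

If instead $L_0>(1-2\gamma)\alpha$, take $L=\lceil(1+\gamma)\alpha\rceil\le\frac{1+\gamma}{1-2\gamma}L_0+1$. Proposition 3(b) gives $R^*(L)\le e^{-\Omega(\alpha)}<\varepsilon$. Letting $\gamma\to0$ proves the first claim.

For the second claim, use (4) with $\gamma=1/2$ and the least $L$ such that $4\chi_\gamma^{2L}\le\varepsilon/2$. This $L$ is $O(\sqrt\kappa\log(1/\varepsilon))=o(\alpha)$, so the second term in (4) is eventually below $\varepsilon/2$. ∎

## C Proofs for long prompts

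### C.1 Proof of Proposition 6

Fix $k$. In $H_k$, there are $O(n^{k-1})$ tuples with a repeated index, and each term has bounded $L^2$ norm. Given the input distribution, each of the remaining $\binom nk$ terms has mean $\Sigma^k$, and terms with disjoint index sets are independent. Only $O(n^{2k-1})$ pairs of terms share an index. Hence
$$n^{-k}H_k\to\Sigma^k/k!\quad\text{in }L^2 .$$

By (3), the risk is a quadratic form in $(p_0,\dots,p_L)$. It converges to the form
$$\int\Big(\sum_kp_k\frac{\lambda^k}{k!}\Big)^2d\mu(\lambda),$$
which is positive definite because $\mu$ has a density. The ratio of the two forms therefore tends to $1$ uniformly over $p\ne0$. So their infima over real schedules converge as well.

The limiting infimum depends only on $\mu$ and $L$. It is thus the same as in the model of Section 2.2, which is the case $\Sigma=\lambda I$. Proposition 3(a), being uniform in $n$, gives its asymptotic value. ∎

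### C.2 Proof of Proposition 7

Unrolling the preconditioned update gives
$$w-\hat w=w\sum_k\Big(\frac{-1}n\Big)^k\sum_{l_1<\dots<l_k}\ \sum_{i_1\le\dots\le i_k}x_{i_1}x_{i_1}^\top A_{l_1}\cdots x_{i_k}x_{i_k}^\top A_{l_k}.$$
Write $\mathbf U(z)=(I-zA_1)\cdots(I-zA_L)=\sum_k\mathbf U_kz^k$. As in Appendix C.1, the matrix multiplying $w$ converges in $L^2$ to $\mathbf E(\lambda)=\sum_k\mathbf U_k\lambda^k/k!$.

The Laplace transform of $\mathbf E$ is $\mathbf U(1/s)/s$. By Plancherel's theorem on the line $s=\frac12+i\omega$, the limiting risk is
$$\frac1d\int_0^\infty\|\mathbf E(\lambda)\|_F^2\,e^{-\lambda}d\lambda=\frac1{2\pi}\int_{\mathbb R}\frac{\|\mathbf U(1/s)\|_F^2}{d\,|s|^2}\,d\omega .$$

For real $\eta$, we have $|1-\eta/s|\ge|\omega|/|s|$, with equality at $\eta=1/2$. Symmetric matrices have real eigenvalues. The arithmetic–geometric mean inequality for the squared singular values therefore gives
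$$\frac1d\|\mathbf U(1/s)\|_F^2\ge\prod_{l=1}^L|\det(I-A_l/s)|^{2/d}\ge\Big(\frac{|\omega|}{|s|}\Big)^{2L}.$$
Equality holds for every $\omega$ when all $A_l=I/2$. Substituting $\omega=\frac12\tan\varphi$, the minimum risk is
$$\frac1\pi\int_{-\pi/2}^{\pi/2}\sin^{2L}\varphi\,d\varphi=\binom{2L}{L}4^{-L}.$$

Finally, let $d$ be even, and choose a real skew-symmetric $\mathbf J$ with $\mathbf J^2=-I$. The matrices $A_l=(\operatorname{Re}\eta_l)I+(\operatorname{Im}\eta_l)\mathbf J$ multiply like the complex numbers $\eta_l$. They therefore realize $\mathbf E(\lambda)=f(\lambda)I$ for any real polynomial $f$ of degree at most $L$ with $f(0)=1$.

The Laguerre polynomials $\ell_k$ are orthonormal for $e^{-\lambda}d\lambda$ and satisfy $\ell_k(0)=1$. Taking $f=\frac1{L+1}\sum_{k=0}^L\ell_k$ gives risk $1/(L+1)$. ∎
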